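# Summing the high-density expansion of the speed of sound: Euclidean random matrices with exponential springs on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian Euclidean random matrix in one dimension, with Poisson positions of density $\rho$ and springs $e^{-|x|}$ between all pairs of particles. It is shown to be equivalent to an elastic string with local interactions. This gives the speed of sound $c$ at every density as a single integral, and with it the diffusion constant of one-dimensional Mott hopping without energy disorder. The high-density series for $c^2$ is obtained to all orders and diverges factorially, but the Borel sum of its reciprocal is exact down to the density $\rho=1$ where $c$ vanishes. We also compute the leading non-analytic part of the self-energy in the long-wave limit. It has the form predicted by perturbation theory for $\rho>2$, and a different form for $1<\rho\le2$.

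## I. Introduction

The entries of a Euclidean random matrix (ERM) [1] are fixed functions of the positions of random points. Such matrices describe vibrations in glasses, hopping between impurities, and other problems in which there is no lattice to expand around. In the presence of a conservation law they take the Laplacian form

$$\mathcal M_{ij}=\delta_{ij}\sum_k f(x_i-x_k)-f(x_i-x_j).\tag{1}$$

For particles of density $\rho$ in a box of side $L$ in $D$ dimensions, the spectrum seen by a plane wave is encoded in the resolvent

$$G(p,z)=\lim_{L\to\infty}\frac1{\rho L^D}\,\mathbb E\sum_{i,j}e^{ip\cdot(x_j-x_i)}\Big[\frac1{z-\mathcal M}\Big]_{ij}=\frac1{z-\epsilon(p)-\Sigma(p,z)}.\tag{2}$$

Here $\mathbb E$ is the average over positions, $\epsilon(p)=\rho[\hat f(0)-\hat f(p)]$, and the second equality defines the self-energy.

The main analytic tool is the expansion of $\Sigma$ in powers of $1/\rho$ at fixed $p$ and $z/\rho$ [1–3]. Grigera, Martin-Mayor, Parisi, Urbani and Verrocchio [4] reduced its second order to three diagrams. They also argued that, at all orders and for small $p$ and $\lambda$,

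$$-\operatorname{Im}\Sigma(p,\lambda+i0^+)=\mathcal B\,\lambda^{\frac{D-2}2}p^4+\mathcal C\,\lambda^{\frac D2}\frac{p^2}{c^2}+\dots,\tag{3}$$

where $c$ is the speed of sound. Finite densities have since been studied with self-consistent approximations [5,6] and numerically [7]. We know of no example with Poisson positions in which a nonzero $c$ has been computed exactly, and of no study of the large orders of the series.

It is natural to ask whether the series can be summed for some $f$, and whether it detects the density at which sound ceases to propagate. We show that, for the speed of sound in $D=1$ with $f(x)=e^{-|x|}$, both answers are yes. For the same model we compute $\mathcal B$ and $\mathcal C$, and find the density below which Eq. (3) fails.

Sec. II presents the model and Sec. III states the results. In Sec. IV we reduce the matrix to a string and obtain $c$. Sec. V treats the damping and Sec. VI the series. One estimate is proved in the Appendix.

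## II. A case study: exponential springs on a line

From now on $D=1$ and $f(x)=e^{-|x|}$, so that $\hat f(p)=2/(1+p^2)$. Unless stated otherwise, $\mu=\sum_j\delta_{x_j}$ is a Poisson process of density $\rho$.

The matrix $-\mathcal M$ also generates a random walk with jump rates $e^{-|x_i-x_j|}$. This is Mott's variable-range hopping without energy disorder. If only neighbouring particles are coupled, resistances add in series and the low-frequency behaviour is classical [8]. The exponents found below are the ones that this simpler chain suggests.

With all pairs coupled, Caputo and Faggionato [9] proved that the diffusively rescaled walk converges to a Brownian motion, whose variance is positive if and only if $\rho>1$. They characterized the variance variationally, and remarked that the long jumps preclude explicit solutions. Croydon, Fukushima and Junk [10] found the scaling limit for $\rho<1$, and rederived the diffusive limit with an unevaluated constant. Approximate formulas for networks of this kind are discussed in Ref. [11].

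Our results are expressed through the total spring constant felt at a point $x$,

$$W(x)=\sum_j f(x-x_j).\tag{4}$$

By the exponential formula for Poisson processes [12], $W=W(0)$ has the generalized Dickman law

$$\mathbb E\,e^{-tW}=e^{-2\rho\operatorname{Ein}t},\qquad \operatorname{Ein}t=\int_0^t\frac{1-e^{-a}}a\,da.\tag{5}$$

One has $\operatorname{Ein}t\ge\ln(1+t)$, and $\operatorname{Ein}t=\ln t+\gamma+o(1)$ at large $t$, where $\gamma$ is Euler's constant. Hence $\mathbb EW^{-m}$ is finite exactly when $m<2\rho$. We write $w(t)=t\,e^{-2\rho\operatorname{Ein}t}$.

## III. The main result

By the *long-wave limit* we mean

$$p=\delta k,\qquad z=\delta^2\zeta,\qquad\delta\to0^+,\tag{6}$$

at fixed real $k\ne0$ and fixed $\zeta\in\mathbb C\setminus[0,\infty)$.

**(A) The speed of sound.** *For every $\rho>0$, in the long-wave limit $\delta^2G\to1/(\zeta-c^2k^2)$, with*

$$\frac1{c^2}=2\rho\,\mathbb E\,W^{-2}=2\rho\int_0^\infty t\,e^{-2\rho\operatorname{Ein}t}\,dt.\tag{7}$$

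*The limit and the first equality hold for any stationary ergodic point process of density $\rho$ with $\mathbb E\,\mu([0,1])^2<\infty$.*

In the Poisson case $c=0$ for $\rho\le1$, and $c^2\simeq e^{2\gamma}(\rho-1)$ as $\rho\downarrow1$. The Laplace transform in time of the averaged characteristic function of the walk is $-G(p,-s)$. The Brownian motion of Ref. [9] therefore has variance $2c^2$ per unit time.

**(B) The damping.** *Let $\Pi=\epsilon(p)+\Sigma(p,z)-c^2p^2$. In the long-wave limit,*

$$\Pi=\begin{cases}-\mathcal B\,\dfrac{p^4}{\sqrt{-z}}+\mathcal C\,\dfrac{p^2}{c^2}\sqrt{-z}+o(\delta^3),&\rho>2,\\[2mm] 2e^{-4\gamma}c^5p^2\sqrt{-z}\,\ln\dfrac1{|p|}+o\big(\delta^3\ln\tfrac1\delta\big),&\rho=2,\\[2mm] \mathcal D\,p^2(-z)^{(\rho-1)/2}+o(\delta^{\rho+1}),&1<\rho<2.\end{cases}\tag{8}$$

*The amplitudes are positive and given by*

$$\mathcal B=\frac{c^3}{2\rho},\qquad\mathcal C=2\rho^2c^7\!\int_{\mathbb R}\!\operatorname{Cov}\big(W(0)^{-2},W(x)^{-2}\big)\,dx,\qquad\mathcal D=\frac{\pi\rho\,c^4e^{-2\gamma\rho}\,(\rho c/2)^{\rho-1}}{\Gamma(\rho)^2\sin\pi(\rho-1)}.\tag{9}$$

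The covariance is explicit, since

$$\mathbb E\,W(0)^{-2}W(x)^{-2}=\int_0^\infty\!\!\int_0^\infty tt'\exp\Big[-\rho\int\big(1-e^{-tf(a)-t'f(a-x)}\big)da\Big]dt\,dt'.\tag{10}$$

On the cut $z=\lambda+i0^+$, the imaginary part of Eq. (8) holds after integration against any continuous, compactly supported function of $\lambda/\delta^2$. In this sense Eq. (3) is true for $\rho>2$ and false for $1<\rho\le2$.

**(C) The high-density series.** *Define numbers $a_n$ and $c_n$ by the identities of formal power series*

$$a_n=(n+1)!\;[t^n]\Big(\frac t{\operatorname{Ein}t}\Big)^{n+2},\qquad\sum_{n\ge0}c_nx^n=\Big(\sum_{n\ge0}a_nx^n\Big)^{-1}.\tag{11}$$

*At fixed $p\neq0$ and $z/\rho<0$, $\Sigma$ has an asymptotic expansion $\sum_{n\ge1}\Sigma^{(n)}$ with $\Sigma^{(n)}\propto\rho^{1-n}$. In the long-wave limit with $\zeta<0$, $\Sigma^{(n)}/p^2\to c_n(2\rho)^{1-n}$. The resulting series is asymptotic to the exact $c^2$:*

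$$c^2\sim\sum_{n\ge0}c_n(2\rho)^{1-n}=2\rho-\frac32-\frac1{12\rho}-\frac1{8\rho^2}-\frac{21}{160\rho^3}-\dots\tag{12}$$

*It diverges for every $\rho$. Writing $\operatorname{Ein}(2\pi i)=Re^{i\phi}$, so that $R\approx2.820$ and $\phi\approx0.527$,*

$$c_n=\frac{4\pi\,n!\sqrt n}{R^{\,n+3/2}}\Big[\sin\Big(\big(n+\tfrac32\big)\phi+\frac\pi4\Big)+O(1/n)\Big].\tag{13}$$

*The Borel transform $\mathcal F(\beta)=\sum a_n\beta^n/n!$ of the reciprocal series continues analytically along the positive axis, and*

$$\frac1{c^2}=\int_0^\infty e^{-2\rho\beta}\mathcal F(\beta)\,d\beta\qquad\text{for all }\rho>0.\tag{14}$$

*Both sides are infinite exactly when $\rho\le1$.*

## IV. The equivalent string

In this section the point process need only satisfy the general assumptions in (A). We take $z=-s<0$ and $p\ne0$, and set

$$h=s+W,\qquad r=h^{-2},\qquad\bar h=\mathbb Eh=s+2\rho.$$

### A. The infinite system

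The equation $(s+\mathcal M)u=e^{ipx}$ is the restriction to the particles of

$$h(x)u(x)=e^{ipx}+\sum_jf(x-x_j)u(x_j).\tag{15}$$

We use Eq. (15) to define $u$ on the whole line. In a finite box, $(s+\mathcal M)^{-1}$ has nonnegative entries and row sums $1/s$, so $|u|\le1/s$. As the box grows to $\mathbb R$, every subsequential limit is a bounded solution of Eq. (15).

There is only one such solution. Let $d_i$ be the modulus of the difference of two of them at $x_i$. For $\eta>0$, choose $i$ to maximize $d_i-\eta|x_i|$. Then

$$s\,d_i\le\sum_jf(x_i-x_j)(d_j-d_i)\le\eta\sum_jf(x_i-x_j)|x_i-x_j|\le\eta\,(C+s|x_i|).$$

The last step holds with $C$ independent of $i$ and $\eta$, because $\mu([n,n+1])=o(|n|)$ almost surely. The maximum is thus at most $\eta C/s$, and $\eta\to0$ gives $d=0$.

Hence the finite-box solutions converge, and $e^{-ipx}u(x)$ is stationary. Let $\mathbb E^0$ be the Palm average, with a particle at the origin. Campbell's formula [12] and bounded convergence give

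$$G(p,-s)=-\mathbb E^0u(0),\qquad\mathbb E\,h(0)u(0)=1-\rho\hat f(p)\,G(p,-s).\tag{16}$$

The finite-box resolvents are Stieltjes transforms of probability measures on $[0,\infty)$, with means at most $2\rho\,$ in the Poisson case and at most $\mathbb E^0W(0)<\infty$ in general. So the limit (2) exists for all $z\notin[0,\infty)$ and is again such a transform.

### B. Cancellation of the contact terms

We use two classical devices. The kernel $e^{-|x|}$ is a Green function, which is why matrices built from it have tridiagonal inverses [13]. Dividing by a positive solution, as in Jacobi's substitution, removes a potential. They combine here because the diagonal of $\mathcal M$ is built from the same kernel as its off-diagonal part.

Since $f''=f-2\delta_0$, the continuous functions $h$ and $U=hu$ satisfy

$$h''=h-s-2\mu,\qquad U''=U-(1+p^2)e^{ipx}-2u\mu.$$

Now $h^2u'=hU'-Uh'$. In its derivative $hU''-Uh''$ the terms containing $\mu$ cancel, and we are left with

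$$-(h^2u')'+s\,h\,u=(1+p^2)\,h\,e^{ipx}.\tag{17}$$

This is a string with mass density $h$ and compliance $r=h^{-2}$. In the variables

$$y=\frac{h^2u'}{ip(1+p^2)},\qquad v=\frac1{ip}\Big(\frac{su}{1+p^2}-e^{ipx}\Big)\tag{18}$$

it reads

$$y'=hv,\qquad v'=s\,r\,y-e^{ipx},\qquad\text{with }|v|\le2/|p|.\tag{19}$$

On an interval $I$, the function $y$ varies by at most $(2/|p|)\int_Ih$, while $|s\int_Iry|\le4/|p|+|I|$. Therefore, for $x\in I$,

$$|y(x)|\le\frac2{|p|}\int_Ih+\frac{4/|p|+|I|}{s\int_Ir},\qquad\text{and hence}\qquad|y(x)|\le\frac{2H(x)}{p^2}+\frac{5H(x)^2}s.\tag{20}$$

Here $H(x)$ is the mean of $h$ on $[x,x+1/|p|]$, and the second bound uses Jensen's inequality.

Let $Y=\mathbb Ey(0)$. Averaging $y'=hv$ gives $ipY=\mathbb E\,h(0)v(0)$. With Eq. (16), this becomes

$$-sG=\frac{1+p^2}{2\rho}\Big[(1+p^2)(\bar h-p^2Y)-s\Big].\tag{21}$$

Equivalently, if $K$ is defined by $\bar h/Y=p^2+s/K$,

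$$s+\epsilon(p)+\Sigma(p,-s)=\frac{s+p^2K}{(1+p^2)\,[1+p^2(\bar h-K)/2\rho]}.\tag{22}$$

### C. The speed of sound

Put $s=\delta^2$, $p=\delta k$ and $r_0=\mathbb EW^{-2}$. By the ergodic theorem and monotonicity in $s$, almost surely

$$\delta\int_0^{X/\delta}h\to2\rho X,\qquad\delta\int_0^{X/\delta}r\to r_0X\qquad(X\neq0).$$

Suppose first that $r_0<\infty$. These limits are then locally uniform. By Eqs. (19) and (20), the functions $\tilde y(X)=\delta^2y(X/\delta)$ and $\tilde v(X)=\delta v(X/\delta)$ are locally bounded and equicontinuous along any sequence $\delta\to0$. Each subsequential limit solves

$$\tilde y'=2\rho\tilde v,\qquad\tilde v'=r_0\tilde y-e^{ikX},$$

with $\tilde v$ bounded. The only such solution is proportional to $e^{ikX}$. Thus, almost surely and for every fixed $x$,

$$\delta^2y(x)\to y_0=\frac1{r_0+k^2/2\rho},\qquad\delta v(x)\to v_0=\frac{iky_0}{2\rho}.\tag{23}$$

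If $r_0=\infty$, the first bound in Eq. (20) with $I=[0,a/\delta]$ gives $\limsup\delta^2|y(0)|\le4\rho a/|k|$ for every $a>0$. So $\delta^2y(0)\to y_0=0$.

Since $\mathbb EW^2<\infty$, the variables $H(0)^2$ are uniformly integrable. Hence $\delta^2Y\to y_0$ in both cases, and Eq. (21) gives

$$-sG\to1-\frac{k^2y_0}{2\rho}=\frac1{1+c^2k^2},\qquad c^2=\frac1{2\rho r_0}.$$

Rescaling $\delta$ covers every $\zeta<0$, and Vitali's theorem covers complex $\zeta$. In the Poisson case $r_0=\int_0^\infty w$ by Eq. (5). This proves (A).

## V. The damping

Let $\mu$ be Poisson with $\rho>1$, and keep $s=\delta^2$, $p=\delta k$, $\delta\le1$. Constants may depend on $\rho$ and $k$. We write $\|\cdot\|_q$ for the $L^q$ norm over the disorder.

By Eq. (20), $\delta^2y(x)$ is bounded in every $L^q$, uniformly in $x$ and $\delta$. The bound survives adding one particle or removing any number of them.

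### A. The averaged equations

We have shown that $K\to c^2$, so Eq. (22) gives $\Pi=p^2(K-c^2)+O(\delta^4)$. Averaging both equations (19) and eliminating $\mathbb Ev$, we obtain

$$\frac1K=\bar h\,\mathbb Er+\frac{ip\,C_h}{sY}+\frac{\bar h\,C_r}Y,\qquad C_h=\mathbb E[(h-\bar h)v],\quad C_r=\mathbb E[(r-\mathbb Er)y],\tag{24}$$

with all fields evaluated at $0$. Let $\nu=\min(1,\rho-1)$. Since $r_0-\mathbb Er=\int w(t)(1-e^{-st})\,dt=O(s^\nu)$, the first term is $c^{-2}+o(\delta^\nu)$.

### B. Response to a local change

On each half-line the homogeneous system $g'=hl$, $l'=srg$ has a solution with $g$ positive and decreasing in $|x|$ (Ref. [14], Ch. XI, Corollary 6.4). Then $|l|$ also decreases. Both tend to zero, because $h$ and $r$ are not integrable on either half-line.

We glue multiples of these solutions at the origin in two ways:

- $(g_1,l_1)$, where $g_1$ is continuous and $l_1$ jumps by $-1$;
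- $(g_2,l_2)$, where $l_2$ is continuous and $g_2$ jumps by $-1$.

Clearly $|l_1|,|g_2|\le1$. With $I=[0,1/|p|]$, the argument for Eq. (20) gives

$$0<g_1\le\int_Ih+\frac1{s\int_Ir},\qquad0<l_2\le s\int_Ir+\frac1{\int_Ih}.\tag{25}$$

By Jensen's inequality, $\delta g_1$ is bounded in every $L^q$, and $l_2/\delta$ is bounded in $L^q$ for $q<\rho$.

The compactness argument of Sec. IV C applies on each half-line, and the limits are now multiples of $e^{-|X|/c}$. Matching them at the origin gives, almost surely and for fixed $x\ne0$,

$$\delta g_1\to\rho c,\qquad\frac{l_2}\delta\to\frac1{4\rho c},\qquad l_1,\,g_2\to-\tfrac12\operatorname{sgn}x.\tag{26}$$

Now add or remove finitely many particles. A star marks the new quantities, and $\Delta$ their increments. For either pair $(g,l)$ and for $x\ne0$,

$$(g\,\Delta v-l\,\Delta y)'=s\,\Delta r\,g\,y^*-\Delta h\,l\,v^*.$$

By Eq. (20) and the ergodic theorem, $\Delta y$ stays bounded along suitable sequences $x\to\pm\infty$. The boundary terms vanish along them, and so

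$$\Delta y(0)=\int(\Delta h\,l_1v^*-s\,\Delta r\,g_1y^*)\,dx,\qquad\Delta v(0)=\int(s\,\Delta r\,g_2y^*-\Delta h\,l_2v^*)\,dx.\tag{27}$$

To bound $\Delta r$ we shall use

$$a^{-2}-(a+b)^{-2}\le2a^{-2-\alpha}b^\alpha\qquad(a,b>0,\ 0\le\alpha\le1).\tag{28}$$

### C. The mass term

Mecke's formula [12] gives $C_h=\rho\int f(a)\,\mathbb E\,\Delta v(0)\,da$, where the change is the addition of a particle at $a$. It also shows that Eq. (23) holds for the starred fields for almost every $a$.

Here $\Delta h=f(x-a)$. By Eq. (28), $\|\Delta r(x)\|_q\le Cf(x-a)^\alpha$ for some $q>1$ and $\alpha>0$. Together with the moment bounds above, this allows us to take the limit under all the integrals in Eq. (27).

The limit of the term containing $g_2$ is odd under $(x,a)\to(-x,-a)$, and drops out. The other term gives

$$C_h\to-\rho\,\hat f(0)^2\,\frac{v_0}{4\rho c}=-\frac{iky_0}{2\rho c}.\tag{29}$$

### D. The compliance term

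Write $r(0)=\int_0^\infty te^{-st}e^{-tW(0)}dt$. Weighting a Poisson process by $e^{-tW(0)}$ and normalizing changes its intensity to $\rho e^{-tf(x)}$. We realize the new process by keeping each particle independently with probability $e^{-tf(x_j)}$, and mark its fields with a subscript $t$. Its law is absolutely continuous with respect to that of $\mu$, so Eq. (23) holds for it at fixed $t$.

By Eq. (27),

$$\delta^2C_r=\int_0^\infty w(t)\,e^{-st}\,\mathbb E(S_t-T_t)\,dt,\qquad S_t-T_t=\delta^2[y_t(0)-y(0)],\tag{30}$$

where

$$S_t=\delta\int\Delta h\;l_1\,(\delta v_t)\,dx,\qquad T_t=\delta\int\Delta r\,(\delta g_1)(\delta^2y_t)\,dx.$$

The variable $|S_t|/\delta$ is at most a constant times the number of removed particles, whose mean is $2\rho\operatorname{Ein}t$. The limit of $S_t/\delta$ is $-\frac12v_0\int\Delta h\operatorname{sgn}x\,dx$, which has zero mean by reflection. Since $w\operatorname{Ein}$ is integrable, $S_t$ contributes $o(\delta)$ to Eq. (30).

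For $T_t$ we use the following bound, proved in the Appendix. There are $q>1$ and $\eta>0$ such that

$$\|\Delta r(x)\|_q\le\big\|W_t(x)^{-2}-W(x)^{-2}\big\|_q\le C(1+t)^2e^{-\eta|x|/4}.\tag{31}$$

Hölder's inequality gives the first of the bounds

$$\|T_t\|_{q'}\le C\delta(1+t)^2\quad(1<q'<q),\qquad\mathbb E|T_t|\le C\ln(1+\delta t^2)\quad(t\ge1).\tag{32}$$

The second follows from the first when $\delta t^2\le1$. Otherwise it follows from $\mathbb E|T_t|\le C+\mathbb E|S_t|$, which is a consequence of Eq. (30).

Collecting Eqs. (24), (29) and (30), we find

$$\frac\Pi{p^2}=-\frac{c^3k^2\delta}{2\rho}+2\rho c^4\,\mathcal T+o(\delta^\nu+|\mathcal T|),\qquad\mathcal T=\frac1{y_0}\int_0^\infty w(t)\,e^{-st}\,\mathbb ET_t\,dt.\tag{33}$$

#### 1. The case $\rho>2$

Now $t^2w(t)$ is integrable, and dominated convergence gives

$$\frac{\mathcal T}\delta\to\rho c\int_0^\infty\! w(t)\int\mathbb E\big[W_t(x)^{-2}-W(x)^{-2}\big]dx\,dt=\rho c\int\operatorname{Cov}\big(W(0)^{-2},W(x)^{-2}\big)\,dx.$$

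The middle expression is finite and positive. Inserting it in Eq. (33) gives the first line of Eq. (8).

#### 2. The case $1<\rho\le2$

Large $t$ now dominates. The thinning then opens a wide gap, which scatters strongly. Let $A$ and $A'$ be independent Gamma variables of shape $\rho$ and unit scale. We claim that if $t\to\infty$ and $\delta t^2\to\sigma\in[0,\infty)$, then

$$\frac{\mathbb ET_t}{\delta t^2}\to y_0\,\mathbb E\,\frac{\rho c}{2AA'+\rho c\,\sigma}.\tag{34}$$

Consider first $Q=t^{-2}\int\Delta r\,dx$. With probability tending to one, no particle survives in a given bounded interval around $0$. On that interval

$$tW_t(x)=e^xA_t+e^{-x}A_t',$$

where $A_t$ and $A'_t$ are the sums of $tf(x_j)$ over the survivors on the right and on the left. These sums are independent, with Lévy measure $\rho e^{-a}da/a$ on $(0,t)$, so they converge in law to $A$ and $A'$. Also $ts\to0$, and Eq. (31) controls large $|x|$. Hence, in law,

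$$Q\to\int\frac{dx}{(e^xA+e^{-x}A')^2}=\frac1{2AA'}.$$

A related description of a single large gap appears in Ref. [10].

Next, $\delta^2|y_t(x)-y_t(0)|\le C\delta|\int_0^xh|$ uniformly in $t$. With Eqs. (26) and (31), this gives

$$\frac{T_t}{\delta t^2}=\rho c\,Q\,\delta^2y_t(0)+o(1)$$

in probability. By Eq. (30), $\delta^2y_t(0)=y_0-T_t+o(1)$. Solving these two relations,

$$\frac{T_t}{\delta t^2}=\frac{\rho c\,y_0Q}{1+\rho c\,\delta t^2Q}+o(1).$$

Eq. (32) supplies uniform integrability, and Eq. (34) follows.

For $1<\rho<2$, the range $t<1$ contributes $O(\delta)$ to $\mathcal T$. In the remaining range we substitute $\sigma=\delta t^2$ and use $w(t)\simeq e^{-2\gamma\rho}t^{1-2\rho}$. Eq. (32) permits dominated convergence, and

$$\mathcal T\simeq\frac{e^{-2\gamma\rho}\delta^{\rho-1}}2\int_0^\infty\mathbb E\,\frac{\rho c\,\sigma^{1-\rho}}{2AA'+\rho c\,\sigma}\,d\sigma=\frac{\pi e^{-2\gamma\rho}(\rho c\,\delta/2)^{\rho-1}}{2\,\Gamma(\rho)^2\sin\pi(\rho-1)}.$$

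Here we used $\mathbb EA^{1-\rho}=1/\Gamma(\rho)$.

For $\rho=2$, the ranges $t<1$ and $t>\delta^{-1/2}$ contribute $O(\delta)$. In between, put $t=\delta^{-a}$ with $0<a<\frac12$, and apply Eq. (34) with $\sigma=0$ and $\mathbb EA^{-1}=1$. Bounded convergence gives $\mathcal T\simeq\frac12e^{-4\gamma}c\,\delta\ln(1/\delta)$.

With Eq. (33) and a rescaling of $\delta$, this proves Eq. (8) for all $\zeta<0$.

### E. Complex frequencies

Let $F_\delta(\zeta)$ be $-\Pi$ divided by $\delta^3$, $\delta^3\ln(1/\delta)$ or $\delta^{\rho+1}$, according to the case. We have $-\Pi=1/G-z+c^2p^2$, and $G$ is the Stieltjes transform of a probability measure on $[0,\infty)$. Nevanlinna's representation therefore gives

$$F_\delta(\zeta)=F_\delta(-1)+(\zeta+1)\int_{[0,\infty)}\frac{dm_\delta(\lambda)}{(\lambda-\zeta)(\lambda+1)},\qquad m_\delta\ge0.$$

Convergence at $\zeta=-1$ and $\zeta=-2$ bounds $\int(1+\lambda)^{-2}dm_\delta$, so the $F_\delta$ are locally bounded off $[0,\infty)$. Vitali's theorem extends the convergence to complex $\zeta$. The measures $m_\delta$, which are the boundary values of $\operatorname{Im}F_\delta/\pi$, then converge vaguely. This completes the proof of (B).

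## VI. The high-density series

### A. The Borel sum

Let $t(\beta)$ be the inverse of $\operatorname{Ein}$ on $[0,\infty)$, and set $P(\beta)=t(\beta)^2/2$. This function is analytic along $[0,\infty)$, and $P'=t^2/(1-e^{-t})$ increases from zero. Changing variables in Eq. (7) and using Tonelli's theorem,

$$\frac1{c^2}=2\rho\int_0^\infty e^{-2\rho\beta}P'(\beta)\,d\beta=\int_0^\infty e^{-2\rho\beta}P''(\beta)\,d\beta.$$

Lagrange inversion gives $P^{(n+2)}(0)=a_n$, so $P''=\mathcal F$ and Eq. (14) holds. The first coefficients are $1,\frac32,\frac{29}{12},\frac{35}8,\frac{6311}{720}$. Watson's lemma then gives Eq. (12).

### B. Exchanging the limits

Perturbation theory expands in $1/\rho$ before taking the long-wave limit. To exchange the two steps we show that the expansion is uniform in $\delta$. Take $s=\rho\delta^2$ and $p=\delta k$, with $0<\delta\le\delta_0$ and $\delta_0$ arbitrary. All bounds in this subsection are uniform in $\delta$ and in large $\rho$.

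Write $h=\bar h(1+\xi)$ and $\kappa^2=s/\bar h$. Then $\kappa$ does not depend on $\rho$, and $|p|/\kappa$ is bounded above and below. By Eqs. (19) and (20), the vector $\Psi=e^{-ipx}(\kappa^2y/\bar h,\ \kappa v)$ is bounded in every $L^q$. It grows at most polynomially in $x$, so inverting the constant-coefficient part of Eq. (19) gives

$$\Psi=\Psi^0+\mathcal K*(N\Psi),\tag{35}$$

where

$$\Psi^0=\frac{(1,\ ip/\kappa)}{1+p^2/\kappa^2},\qquad N=\begin{pmatrix}0&\xi\\(1+\xi)^{-2}-1&0\end{pmatrix},\qquad\mathcal K(x)=\frac\kappa2e^{-\kappa|x|-ipx}\begin{pmatrix}\operatorname{sgn}x&-1\\-1&\operatorname{sgn}x\end{pmatrix}.$$

The $L^1$ norm of $\mathcal K$ does not depend on $\delta$.

The field $\xi$ has zero mean, and its joint cumulants of order $m\ge2$ are

$$\rho^{1-m}(2+\delta^2)^{-m}\int\prod_{i=1}^mf(b_i-a)\,da$$

at the points $b_1,\dots,b_m$. Its joint moments are thus polynomials in $1/\rho$ with bounded coefficients, and $\|\xi\|_q=O(\rho^{-1/2})$. Every negative moment of $1+\xi$ is bounded for large $\rho$, by Eq. (5) and $\operatorname{Ein}t\ge\ln(1+t)$.

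Now iterate Eq. (35) $2n$ times, and replace $(1+\xi)^{-2}$ by its Taylor polynomial of degree $2n$. By Hölder's inequality both remainders are $O(\rho^{-n})$. Therefore

$$\mathbb E\Psi_1=\big(p^2/\kappa^2+\bar h/K\big)^{-1}$$

has an expansion in $1/\rho$ with uniformly bounded coefficients and remainders. Its leading term corresponds to $K=\bar h$. By Eq. (22), $(\epsilon+\Sigma)/\rho p^2$ has an expansion of the same kind, with leading term $\epsilon/\rho p^2$.

By (A), this quantity tends to $c^2/\rho$ as $\delta\to0$. Every limit point of its coefficients is therefore an asymptotic expansion of $c^2/\rho$. That expansion is unique, so $\Sigma^{(n)}/p^2\to c_n(2\rho)^{1-n}$.

### C. Large orders

We need the singularities of $t(\beta)$ nearest to the origin. The critical points of the entire function $\operatorname{Ein}$ are $2\pi im$ with $m\ne0$, and they are simple. On the imaginary axis $\operatorname{Ein}(ia)=\operatorname{Cin}a+i\operatorname{Si}a$, in terms of the cosine and sine integrals [15]. Thus $\beta_1=\operatorname{Ein}(2\pi i)\approx2.438+1.418i$. The critical values with $|m|\ge2$ have real part at least $\operatorname{Cin}4\pi\approx3.114$.

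There are no finite asymptotic values. Indeed, at large $|t|$ one has [15]

$$\operatorname{Ein}t=\gamma+\ln t+\frac{e^{-t}}t\big(1+O(1/|t|)\big).$$

On a path to infinity along which $\operatorname{Ein}$ is bounded, this would give $e^{-t}/t=-(1+o(1))\ln|t|$. The modulus forces $0<-\operatorname{Re}t=O(\ln|t|)$. Continuity of the phase then keeps $\operatorname{Im}t$ bounded, which is incompatible with $|t|\to\infty$.

Inverse branches therefore continue along every path that avoids the critical values. In particular, $t(\beta)$ is analytic in the disc $|\beta|<3$ slit radially outwards from $\beta_1$ and $\bar\beta_1$.

It remains to check that this branch is singular at $\beta_1$. Since $\operatorname{Ein}''(2\pi i)=1/2\pi i$, one local inverse near $\beta_1$ is

$$2\pi i+\sqrt{-4\pi i\beta_1}\;\sqrt{1-\beta/\beta_1}+\dots,\tag{36}$$

with principal square roots. Follow it along the segment from $\beta_1$ to $0$. It starts into the right half-plane.

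It cannot meet the imaginary axis at an interior point of the segment. Such a point $ia$ would have $0<a<2\pi$ and $\operatorname{Si}a/\operatorname{Cin}a=\operatorname{Si}2\pi/\operatorname{Cin}2\pi$. But this ratio is strictly decreasing, because the ratio of the derivatives is $\cot(a/2)$.

The path thus ends at a zero of $\operatorname{Ein}$ with $\operatorname{Re}t\ge0$. In that half-plane $\operatorname{Re}\operatorname{Ein}t=\int_0^1(1-\operatorname{Re}e^{-ta})\,da/a$ is positive unless $t=0$. So Eq. (36) is our branch.

We apply singularity analysis (Ref. [16], Theorem VI.5) to the two square-root singularities of $P=t^2/2$:

$$[\beta^n]P=-4\pi\,n^{-3/2}R^{1/2-n}\Big[\sin\Big(\big(n-\tfrac12\big)\phi+\frac\pi4\Big)+O(1/n)\Big].$$

Recall that $a_n=(n+2)!\,[\beta^{n+2}]P$, and put $M_n=n!\sqrt n\,R^{-n}$. Then $a_n=O(M_n)$, and $\sum_{m=1}^{n-1}M_mM_{n-m}=O(M_n/n)$. The recursion

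$$c_n=-a_n-\sum_{m=1}^{n-1}c_ma_{n-m}$$

gives $c_n=O(M_n)$ by induction, and then $c_n=-a_n+O(M_n/n)$. This is Eq. (13). The sine does not tend to zero, because $0<\phi<\pi$, so the series diverges. This completes the proof of (C).

### D. Comparison with the diagrams

The following check is not used in the proofs. In the one- and two-loop formulas of Ref. [4], set $z=0$, keep the order $p^2$ of the integrands, and symmetrize the sum of diagrams $A$ and $B$. One finds

$$\frac{\Sigma^{(1)}}{p^2}\to-8\int\frac{dq}{2\pi}\frac1{(1+q^2)^3}=-\frac32,\qquad\frac{\Sigma^{(2)}_C}{p^2}\to\frac4\rho\int_0^\infty e^{-x}(1-e^{-x})^2dx=\frac4{3\rho},$$

$$\frac{\Sigma^{(2)}_A+\Sigma^{(2)}_B}{p^2}\to-\frac{36}\rho\int\frac{dq\,dq'}{(2\pi)^2}\frac1{(1+q^2)^2(1+q'^2)^2[1+(q+q')^2]}=-\frac{17}{12\rho}.$$

The two-loop terms add up to $-1/(12\rho)$. Both orders agree with Eq. (12).

## VII. Conclusions

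For exponential springs on a line, the Laplacian ERM is equivalent to a string whose static compliance is $W^{-2}$. The high-density series for the speed of sound diverges. It nevertheless determines $c$ at all densities, and the Borel integral stops converging exactly where $c$ vanishes. The structure (3) of the self-energy holds in the long-wave limit for $\rho>2$, while for $1<\rho\le2$ rare gaps dominate. Eqs. (7)–(9) provide an exact test for self-consistent theories such as those of Refs. [5,6].

Our control of $\operatorname{Im}\Sigma$ on the real axis is averaged in $\lambda$, so it does not by itself give the shape of the Brillouin peak. We have also proved nothing for $D>1$. The cancellation in Sec. IV B uses only that $f$ is a Green function, which suggests that screened Coulomb springs admit a similar reduction in higher dimensions.

## Appendix: Proof of Eq. (31)

The first inequality holds because $(s+W_t)^{-2}-(s+W)^{-2}$ is nonnegative and decreasing in $s$. For the second we may assume $t\ge1$, since further thinning only increases the difference. Choose $1<q\le2$ and $0<\eta<1$ with $(2+\eta)q<(2-\eta)\rho$.

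For $\tau\ge1$,

$$\mathbb E\,e^{-\tau W_t(x)}=\exp\Big[-\rho\int e^{-tf(a)}\big(1-e^{-\tau f(x-a)}\big)\,da\Big].$$

The two factors in the integrand lie in $[0,1]$. They differ from the indicators of $|a|>\ln t$ and of $|a-x|<\ln\tau$ by functions of bounded $L^1$ norm. Up to a bounded error, the integral is thus the length $\ell$ of $[x-\ln\tau,x+\ln\tau]\setminus[-\ln t,\ln t]$.

With $b=\min(|x|,\ln t)$, we have both $\ell\ge2\ln(\tau/t)$ and $\ell\ge\ln(\tau/t)+b$. Averaging these with weights $1-\eta$ and $\eta$,

$$\ell\ge(2-\eta)\ln(\tau/\tau_0),\qquad\tau_0=t\,e^{-\eta b/2}\ge1.$$

Integrating against $\tau^{m-1}$ and splitting the integral at $\tau_0$ gives

$$\mathbb EW_t(x)^{-m}\le C\tau_0^m\qquad\text{for }0<m<(2-\eta)\rho.$$

For $|x|\le\ln t$, this already yields $\|W_t(x)^{-2}\|_q\le Ct^2e^{-\eta|x|}$.

For $|x|>\ln t$, we use Eq. (28) with $\alpha=\eta/2$. The kept and the removed particles are independent. Since $1-e^{-a}\le\sqrt a$, the removed ones satisfy $\mathbb E(W-W_t)(x)\le4\rho\sqrt t\,e^{-|x|/2}$. Jensen's inequality applies because $\alpha q\le1$, and gives

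$$\big\|W_t(x)^{-2}-W(x)^{-2}\big\|_q\le C\,t^{(1-\eta/2)(2+\eta/2)+\eta/4}\,e^{-\eta|x|/4}.$$

The exponent of $t$ is less than $2$, which completes the proof.
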